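# Distributed Economic Dispatch with Arbitrary Finite Delays under Minimal Connectivity

Claude

*Autonomous unpublished manuscript*

***Abstract*—The economic dispatch problem (EDP) asks for the cheapest generator outputs that meet the demand within capacity limits. Yang et al. solved it over directed networks that are uniformly jointly strongly connected and have bounded delays. This paper removes both uniform bounds. For strictly convex Lipschitz costs, we give a deterministic algorithm for anonymous agents that know their out-degrees. It converges to the optimal dispatch whenever the links used infinitely often form a strongly connected graph and every message is delivered exactly once after a finite delay. Delays and outages may grow at any speed, and message lengths may be held to any nondecreasing bit budget that tends to infinity. The connectivity condition is necessary for deterministic algorithms with finite-length messages. With a bounded budget, no deterministic anonymous algorithm works on all such networks. With unrestricted message length, strongly convex costs, $N$ agents, connectivity period $T$ and delay bound $\bar\tau$, the error decays geometrically with time constant $O(N^2(T+\bar\tau))$.**

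***Index Terms*—Anonymous networks, distributed algorithm, economic dispatch, limited bandwidth, time-varying networks, unbounded delays.**

## I. INTRODUCTION

Economic dispatch divides a given demand among generators at least cost. In its distributed form, each bus knows only its own cost, limits and demand, and the buses must find a common incremental cost by exchanging messages. It is natural to ask how poor the communication network may be before this becomes impossible.

Yang et al. [1] apply the gradient push-sum method [2] to the EDP. Their main result [1, Theorem 2] gives convergence for strictly convex, continuously differentiable costs when every window of $T$ steps is jointly strongly connected and all delays are at most $\bar\tau$. The convergence rate is left open there.

Later work improves speed and robustness while keeping uniform bounds on the network. The authors of [3] obtain a geometric rate for smooth, strongly convex costs under uniform connectivity. The method of [4] tolerates bounded delays and bounded runs of lost packets. The authors of [5] use one-bit messages on uniformly connected, weight-balanced networks. For the simpler problem of averaging, [6] allows intercommunication intervals to grow logarithmically, and [7] allows arbitrary delays when agents have identifiers.

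Without identifiers, the closest result is due to Viglietta [8, Section 3.6], who outlines how history trees compute averages in asynchronous directed networks with no delay bound. Each message there contains the sender's entire view, which grows with every transmission. It also contains the agents' inputs, which for the EDP are cost functions. Versions with short messages [9] or finite memory [10] concern synchronous undirected networks with uniform connectivity. The recent optimal counting algorithm for directed networks [11] assumes leaders and strong connectivity at every step.

This paper keeps the information model of [1]: there are no identifiers, leaders, random choices or known network parameters. The contributions, for strictly convex Lipschitz costs and links that neither lose nor duplicate messages, are as follows.

1) The EDP is solved under arbitrary finite delays, provided only that the links used infinitely often form a strongly connected graph. No growth condition is imposed. Unlike in [8], the inputs are not transmitted, and message length may be forced to grow arbitrarily slowly (Theorem 1).

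2) For unrestricted message length, an explicit error bound is proved. For strongly convex costs and the networks of [1], it is geometric with time constant $O(N^2(T+\bar\tau))$ (Theorem 2). The mixing estimate in [1] has a time constant exponential in $N(T+\bar\tau)$.

3) For deterministic anonymous algorithms with finite-length messages, neither the connectivity condition nor the unbounded budget can be dropped (Theorem 3).

The price is that each agent stores a table, where [1] stores a few scalars, and the rate in 2) uses longer messages than [1].

Three ingredients are borrowed. Bisection on the incremental cost appears in [12]. The rule by which an agent gives up its label comes from Mazurkiewicz's enumeration algorithm [13], [14]. Class sizes are recovered from message counts as in [8, Section 3.3], with an extremal-ratio argument of the kind used in [11, Lemma 3]. The new step is to count only a finite, self-terminating batch of messages. The resulting test waits for delayed messages by itself, and all other communication can be postponed at will.

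Section II describes the network. Section III formulates the EDP and gives a centralized search. Section IV contains the distributed algorithm and the theorems. Section V gives analytical case studies, and Section VI concludes.

## II. PRELIMINARIES AND NOTATIONS

The agents form a set $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. The indices are used only in the analysis. At step $t\in\mathbb Z_+$ the network is a digraph $\mathcal G(t)=(\mathcal V,\mathcal E(t))$ without self-loops. The digraph of links that belong to $\mathcal E(t)$ for infinitely many $t$ is denoted by $\mathcal G_\infty$.

At step $t$, agent $j$ sends one finite binary string to all its out-neighbors and learns their number $d_j(t)$. The copy sent on $(j,i)$ is received at step $t+\tau_{ji}(t)$ and can affect agent $i$ from the following step on. This is the delay model of the augmented graph in the proof of [1, Theorem 2]. Messages may overtake one another, and a receiver sees only the multiset of arriving strings.

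A string sent at step $t$ has at most $b(t)$ bits, where the *budget* $b$ is known to the agents. The case $b\equiv\infty$ imposes no restriction. An algorithm is *anonymous* if all agents run the same program and differ initially only in their local EDP data.

*Notations:* Finite integer sequences are ordered lexicographically, with a proper prefix smaller than its extensions. We set $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$, and write $[z]_L^U=\min\{\max\{z,L\},U\}$.

## III. PROBLEM FORMULATION AND LAGRANGIAN-BASED SEARCH

### A. Formulation of EDP

Agent $i$ knows a cost $C_i$, an interval $X_i=[x_i^{\min},x_i^{\max}]$ and a local demand $D_i$. The EDP is

$$\min_{x_i\in X_i}\ \sum_{i=1}^N C_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^N x_i=\sum_{i=1}^N D_i. \tag{1}$$

It is assumed feasible. A bus without generation has $X_i=\{0\}$.

*Assumption 1:* Each $C_i$ is strictly convex and Lipschitz on $X_i$.

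This covers the costs of [1] and does not require differentiability. The unique solution of (1) is denoted by $\mathbf x^*$.

### B. Centralized Lagrangian-based Search

For a price $\lambda\in\mathbb R$, define

$$x_i(\lambda)=\arg\min_{x\in X_i}\{C_i(x)-\lambda x\},\qquad g(\lambda)=\frac1N\sum_{i=1}^N\big(x_i(\lambda)-D_i\big).$$

Each $x_i(\cdot)$ is continuous and nondecreasing. It equals $x_i^{\min}$ at sufficiently low prices and $x_i^{\max}$ at sufficiently high prices. Hence $\Lambda^*=\{\lambda:g(\lambda)=0\}$ is a nonempty closed interval.

For $\lambda\in\Lambda^*$, the vector $\mathbf x(\lambda)$ is feasible and minimizes the Lagrangian, so it equals $\mathbf x^*$. Let $\lambda^*$ be the point of $\Lambda^*$ nearest to zero. By monotonicity, the differences $x_i(\lambda)-x_i^*$ have a common sign, so

$$\|\mathbf x(\lambda)-\mathbf x^*\|_1=N|g(\lambda)|. \tag{2}$$

The search runs through the *levels* $k=1,2,4,8,\dots$. At level $k$, put $\delta=2^{-k}$ and $P_k=\delta\mathbb Z\cap[-2^k,2^k]$. A *query* is a pair $(k,\lambda)$ with $\lambda\in P_k$. The *answer* of agent $i$ is the integer $\lfloor 2^k(x_i(\lambda)-D_i)\rfloor$. The mean $\bar q_k(\lambda)$ of the $N$ answers is nondecreasing in $\lambda$ and satisfies

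$$\delta\,\bar q_k(\lambda)\le g(\lambda)<\delta\,(\bar q_k(\lambda)+1). \tag{3}$$

Level $k$ uses two bisections to find the *bracket*

$$L_k=\max\{\lambda\in P_k:\bar q_k(\lambda)\le-1\},\qquad U_k=\min\{\lambda\in P_k:\bar q_k(\lambda)>0\}.$$

Each endpoint has at most $2^{2k+2}$ possible values, so it takes at most $2k+2$ queries. All levels up to $k$ therefore take fewer than $16k$ queries in total. Each query is determined by the means returned for the earlier ones.

*Lemma 1:* Under Assumption 1, the following hold.

(i) $\Lambda^*\subset(L_k,U_k)$. Moreover, $L_k\to\inf\Lambda^*$ and $U_k\to\sup\Lambda^*$ in the extended reals.

(ii) Let $p=[0]_{L_k}^{U_k}$. If $2^k\ge1+|\lambda^*|$, there is $\lambda'$ with $|p-\lambda'|\le2^{-k}$ and $\|\mathbf x(\lambda')-\mathbf x^*\|_1\le N2^{-k}$.

*Proof:* (i) By (3), $g(L_k)<0$ and $g(U_k)>0$ whenever these endpoints are finite. This gives the inclusion.

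Let $\lambda<\inf\Lambda^*$. For large $k$, the grid point in $(\lambda-\delta,\lambda]$ has mean answer at most $g(\lambda)/\delta\le-1$, so $L_k>\lambda-\delta$. Let $\lambda>\sup\Lambda^*$. For large $k$, the grid point in $[\lambda,\lambda+\delta)$ has mean answer above $g(\lambda)/\delta-1\ge0$, so $U_k<\lambda+\delta$.

(ii) If $\lambda^*=0$, take $\lambda'=p=0$. If $\lambda^*>0$, then $p=\max\{0,L_k\}<\lambda^*$, and $p+\delta$ is a grid point above $L_k$. Thus $g(p+\delta)>-\delta$, and we take $\lambda'=\min\{p+\delta,\lambda^*\}$. If $\lambda^*<0$, then $p=\min\{0,U_k\}>\lambda^*$, and $p-\delta$ is a grid point below $U_k$. Thus $g(p-\delta)<\delta$, and we take $\lambda'=\max\{p-\delta,\lambda^*\}$. In each case $|g(\lambda')|\le\delta$, and (2) applies. ■

The remaining task is to supply every agent with the means $\bar q_k(\lambda)$.

## IV. MAIN RESULTS

Section IV-A presents the algorithm. Section IV-B proves convergence, Section IV-C bounds the rate, and Section IV-D proves the converse statements.

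### A. Distributed Algorithm

The agents sort themselves into labeled classes and find the fraction of agents in each class by counting messages. A mean answer is then a weighted sum of one answer per class. An agent that finds it differs from a classmate may open a new class, which restarts the computation.

Agent $i$ keeps the following variables:

- an *epoch* $K_i$ and a *label* $\ell_i\in\{1,\dots,K_i\}$, both initially 1;
- a set $F_i$ of ordered pairs of labels;
- counters $\sigma_i$ and $m_i[1],\dots,m_i[K_i]$;
- a table of *records* $R_i[1],\dots,R_i[K_i]$;
- a weight vector and a private copy of the search of Section III-B.

A record is either empty or an integer sequence $(\sigma,m[1],\dots,m[K],\alpha_1,\dots,\alpha_n)$, made of counters followed by $n\ge0$ answers. The entry $\rho_i=R_i[\ell_i]$ is the agent's *own record*. A *reset* empties $F_i$ and all records, zeroes the counters, deletes the weights and restarts the search. Every agent begins in the reset state.

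At each step the agent sends $(K_i,\ell_i,F_i,R_i)$. The common initial message is encoded by the empty string. The agent is *closed* if the digraph $(\{1,\dots,K_i\},F_i)$ is strongly connected, and *open* otherwise. Messages from open agents are called *marked*, and a receiver recognizes them from their content. At every step at which it is open, the agent adds $d_i(t)$ to $\sigma_i$.

For a table whose entry $v$ has counters $(\sigma_v,m_v)$, the *balance equations* are

$$\sigma_uw_u=\sum_{v=1}^K m_v[u]\,w_v,\quad w_u>0\quad(1\le u\le K),\qquad\sum_{u=1}^Kw_u=1. \tag{4}$$

---

**Algorithm 1** One update of agent $i$

**Input:** All received messages not yet used, possibly none.

1. If the highest epoch in these messages exceeds $K_i$, adopt it and reset, keeping the label. Discard all messages with epoch below $K_i$.
2. For each marked message, with label $u$ say, increase $m_i[u]$ by one and add $(u,\ell_i)$ to $F_i$. If the agent was already closed in epoch $K_i$ when the update began, write its counters into $\rho_i$, keeping any answers.
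3. If some message has an entry for label $\ell_i$ greater than $\rho_i$, then *split*: increase $K_i$ by one, set $\ell_i=K_i$, reset, and end the update. Otherwise, merge the received sets into $F_i$ by union and the received tables into $R_i$ by entrywise maximum.
4. Perform whichever one of the following applies, if any.
   - The agent has no weights, no entry is empty, and (4) is solvable. Store a solution $w$, chosen by a fixed rule, and append to $\rho_i$ the answer to the first query.
   - The agent has weights, $\rho_i$ has $n$ answers, and every entry has at least $n$. *Complete* query $n$ by returning $\sum_uw_u\alpha_n(u)$ to the search, where $\alpha_n(u)$ is the $n$th answer in $R_i[u]$. Append to $\rho_i$ the answer to the next query.

---

*Timing.* An update begins at the end of every step at which none is pending. It takes effect at the first later time $t$ at which its resulting message has at most $b(t)$ bits. Until then the old state and message stay in force, and arriving messages wait.

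While an update is pending, an open agent keeps increasing $\sigma_i$, and a reset zeroes this counter only on taking effect. Since $\sigma_i$ is read only by agents that are already closed, the pending message does not change during the wait.

*Output.* The *age* of an agent is the time since its current epoch took effect. At each age $h\in\{1,2,4,\dots\}$ it saves the bracket of the last level completed in this epoch, or $(-\infty,\infty)$ if there is none. On reaching age $2h$ in the same epoch, it *accepts* that bracket, unless it has previously accepted one saved at a greater age.

Let $(L,U)$ be the most recently accepted bracket, initially $(-\infty,\infty)$. The outputs are

$$\lambda_i(t)=[0]_L^U,\qquad x_i(t)=x_i(\lambda_i(t)). \tag{5}$$

### B. Robustness to Unbounded Outages and Delays

*Assumption 2:* The digraph $\mathcal G_\infty$ is strongly connected.

*Assumption 3:* Every transmitted copy is received exactly once, after a finite delay.

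*Assumption 4:* The budget $b$ is nondecreasing and $b(t)\to\infty$. The case $b\equiv\infty$ is included.

*Theorem 1:* Under Assumptions 1–4, Algorithm 1 respects the budget and solves the EDP: $\lambda_i(t)\to\lambda^*$ and $x_i(t)\to x_i^*$ for every $i\in\mathcal V$.

The proof uses four lemmas, all under Assumptions 1–4. By Assumption 4, every update eventually takes effect, and a message that once fits the budget continues to fit.

A *chain* is a sequence of messages in which each is sent by the receiver of the previous one, after the update using that previous one has taken effect. For a time $s$, let $s^{(1)}$ be the least time $t>s$ such that:

- (a) every message sent before $s$ has been used in an update that has taken effect by $t$;
- (b) for all $j\ne i$, some chain leaves $j$ at or after $s$ and ends in an update of $i$ that has taken effect by $t$.

Assumptions 2–4 make $s^{(1)}$ finite. Write $s^{(r)}$ for the $r$-fold iterate. By (b), each agent's last update to take effect by $s^{(1)}$ began at or after $s$.

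We say that epoch $K$ *lasts until* $t$ if no agent has a higher epoch at time $t$. Two facts follow from the update rules, the second by induction along a chain.

**(F1)** Epochs never decrease. Within an epoch, an agent's label is fixed, its set, counters and table entries are nondecreasing, and its own answers are never changed. Its counter $\sigma_i$ is constant once it is closed. Every nonempty entry for label $u$ in epoch $K$ originated as the own record of an agent with that label and epoch.

**(F2)** At $s^{(1)}$, every agent's epoch is at least the highest epoch present at $s$. If agent $j$ is in epoch $K$ at $s$ and $K$ lasts until $s^{(1)}$, then for all $i$ and $u$,

$$F_i(s^{(1)})\supseteq F_j(s),\qquad R_i[u](s^{(1)})\ge R_j[u](s).$$

In particular, $\rho_i(s^{(1)})\ge\rho_j(s)$ if $i$ and $j$ have the same label in epoch $K$.

*Lemma 2:* No epoch exceeds $N$. Whenever all agents are in epoch $K$, each of the labels $1,\dots,K$ is held by some agent.

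*Proof:* We first show that every label $u$ that is ever held is kept forever by some agent. Suppose instead that all its holders lose it. A label is lost only by a split. Attach to each holder the pair (epoch, own record) with which it enters Step 3 of that split, and let $(K,\rho)$ be the lexicographically greatest pair.

The corresponding agent saw an entry $\rho'>\rho$ for label $u$ in epoch $K$. By (F1), $\rho'$ was the own record of a holder of $u$ in epoch $K$. The pair of that holder is at least $(K,\rho')$, a contradiction.

If epoch $K$ is reached, each epoch $u=2,\dots,K$ was created by a split, which assigned label $u$. Hence the labels $1,\dots,K$ have distinct permanent holders, and $K\le N$. Label $u$ is acquired only on entering epoch $u$, so a permanent holder that is in epoch $K\ge u$ already has it. ■

The next lemma shows that messages still in transit cannot cause wrong weights.

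*Lemma 3:* Suppose that all agents are closed in epoch $K$ at time $s$, and that $K$ lasts until $s^{(2)}$. Let $a_v$ be the number of agents with label $v$ at time $s$.

(i) From $s^{(1)}$ on, while they remain in epoch $K$, all agents with label $v$ have the same constant counters $(\sigma_v,m_v)$ in their own records. For these *final counters*, $w=a/N$ solves (4).

(ii) Any weights stored at any time in epoch $K$ equal $a/N$. Every record of epoch $K$ that contains an answer has the final counters.

*Proof:* (i) No marked message of epoch $K$ is sent from time $s$ on. By (a), all earlier ones have been counted by $s^{(1)}$, after which the counters are constant. Each agent's last update by $s^{(1)}$ began when it was closed, so it wrote these counters into its own record. Applying (F2) from $s^{(1)}$ to $s^{(2)}$, in both directions, shows that agents with the same label have equal counters.

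Counting the marked copies with label $u$ at their senders and at their receivers gives

$$\sigma_ua_u=\sum_v m_v[u]\,a_v. \tag{6}$$

All $a_u$ are positive by Lemma 2, which proves (i).

(ii) Let $w$ be stored weights. By (F1), the table from which they were computed has counters $(\sigma_v,m'_v)$ with $m'_v\le m_v$ componentwise. Let $c=\max_uw_u/a_u$, and let $S$ be the set of maximizers. For $u\in S$, (4) and (6) give

$$\sigma_uw_u=\sum_vm'_v[u]\,w_v\le c\sum_vm_v[u]\,a_v=c\,\sigma_ua_u=\sigma_uw_u.$$

Equality must hold term by term. Thus $m_v[u]>0$ implies $v\in S$ and $m'_v[u]=m_v[u]$.

The digraph $\{(u,v):m_v[u]>0\}$ contains each $F_i(s)$, so it is strongly connected. Therefore $S$ contains every label, $w=a/N$, and $m'=m$. In particular, an agent's own counters are already final when it gives its first answer. ■

*Lemma 4:* Suppose that agent $i$ is in epoch $K$ at time $s$ and has completed $n\ge1$ queries in this epoch. If $K$ lasts until $s^{(3)}$, these queries and the values returned for them are those of the centralized search.

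*Proof:* Agent $i$ is closed at $s$, so by (F2) all agents are closed in epoch $K$ at $s^{(1)}$. Lemma 3 applies at that time. Thus all weights equal $a/N$, and records for a given label that contain answers are ordered by their answer lists.

Let $j$ and $j'$ have the same label. Suppose their lists at $s^{(1)}$ disagree at a common position, with $j$ having the larger value at the first such position. Then $\rho_{j'}(s^{(2)})<\rho_j(s^{(1)})$, contrary to (F2). Hence all lists for label $u$ that occur in epoch $K$ up to $s^{(1)}$ are prefixes of a single list $\beta_u$.

To complete query $n$, agent $i$ used an entry for $u$ with at least $n$ answers. By (F1) and (F2), every agent with label $u$ has an own record at $s^{(1)}$ that is at least this entry. Its counters cannot exceed the final ones, so it too has at least $n$ answers.

We now use induction on $r\le n$. Suppose that all completions of queries $1,\dots,r-1$ made in epoch $K$ by $s^{(1)}$ returned the true means. Then every agent's $r$th answer responds to the true $r$th query. That answer is $\beta_u[r]$ for all $a_u$ agents with label $u$. Every completion of query $r$ by $s^{(1)}$ therefore returns $\sum_u(a_u/N)\beta_u[r]$, which is the true mean. ■

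*Lemma 5:* Suppose that some agent is in epoch $K$ at time $s$. If $K$ lasts until $s^{(3)}$, all agents are closed at $s^{(3)}$. If it lasts until $s^{(n+5)}$, where $n\ge0$, every agent has completed at least $n$ queries in epoch $K$ by then.

*Proof:* All agents are in epoch $K$ at $s^{(1)}$. If some agent is closed at $s^{(2)}$, the first claim follows from (F2). Otherwise, all messages in the chains between $s^{(1)}$ and $s^{(2)}$ are marked, and each adds its pair of labels to its receiver's set. By Lemma 2, $\bigcup_iF_i(s^{(2)})$ is then strongly connected on $\{1,\dots,K\}$, and (F2) again gives the claim.

For the second claim, apply Lemma 3 at $s^{(3)}$. All own records have the final counters at $s^{(4)}$, so all table entries have them at $s^{(5)}$. Then (4) is solvable, and by Step 4 every agent has weights and at least one answer at $s^{(5)}$.

Suppose that every agent has at least $r$ answers at $s^{(r+4)}$, where $1\le r\le n$. Any table entry at $s^{(r+5)}$ originated as an own record of some agent $j$, and by (F2) it is at least $\rho_j(s^{(r+4)})$. The records of $j$ increase with time and never lose answers, so this entry has at least $r$ answers.

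Consequently, an agent that still had exactly $r$ answers completed query $r$ in its last update by $s^{(r+5)}$. All agents then have at least $r+1$ answers, and the claim follows by induction. ■

*Proof of Theorem 1:* The timing rule enforces the budget. By Lemma 2 there is a highest epoch. It lasts forever, and by (F2) every agent enters it. By Lemmas 4 and 5, each agent then carries out the whole centralized search correctly.

The agent's age eventually exceeds all ages reached in earlier epochs. From some time on, its accepted bracket is therefore a true bracket $(L_k,U_k)$, with $k\to\infty$ as $t\to\infty$. Lemma 1(i) and (5) give $\lambda_i(t)\to\lambda^*$. Continuity of $x_i(\cdot)$ gives $x_i(t)\to x_i^*$. ■

The brackets can also protect another method, such as that of [1], at a cost of $b(t)$ extra bits per message.

*Corollary 1:* Under Assumptions 1–4, let $z_i(t)$ be any real price estimates. Let $\hat\lambda_i(t)=[z_i(t)]_L^U$, where $(L,U)$ is the accepted bracket of agent $i$. Then $x_i(\hat\lambda_i(t))\to x_i^*$. Moreover, for all large $t$,

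$$|\hat\lambda_i(t)-\lambda|\le|z_i(t)-\lambda|\quad\text{for every }\lambda\in\Lambda^*.$$

*Proof:* For large $t$ the bracket contains $\Lambda^*$, and projection onto an interval is nonexpansive. This gives the inequality. By Lemma 1(i), the distance from $\hat\lambda_i(t)$ to $\Lambda^*$ tends to zero. Finally, $x_i(\cdot)$ is uniformly continuous and equals $x_i^*$ on $\Lambda^*$. ■

### C. Convergence Rate

Let $b\equiv\infty$. Every update then takes effect at the next step, so

$$\Delta(t)=\max_{s\le t}\,(s^{(1)}-s)$$

depends only on the network and its delays. The agents do not know it.

*Theorem 2:* Let Assumptions 1–3 hold and $b\equiv\infty$. Let $k\ge\max\{1,\log_2(1+|\lambda^*|)\}$ be an integer, and suppose that

$$t\ge150\,N\,\Delta(t)\,k. \tag{7}$$

Then for each agent $i$ there is a price $\lambda'$ such that

$$|\lambda_i(t)-\lambda'|\le2^{-k},\qquad\|\mathbf x(\lambda')-\mathbf x^*\|_1\le N2^{-k}.$$

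If $C_i$ is $\mu$-strongly convex, then also $|x_i(t)-x_i^*|\le(N+1/\mu)2^{-k}$.

If every window of $T$ steps is jointly strongly connected and all delays are at most $\bar\tau$, then (7) holds for all $t\ge150N^2(T+\bar\tau)k$.

*Proof:* Write $\Delta=\Delta(t)\ge1$. Agent $i$ passes through at most $N$ epochs, so by time $t$ it has reached an age of at least $t/N-1\ge149\Delta k$. Its accepted bracket at time $t$ was therefore saved at an age $h>37\Delta k$. Let $s$ be the time of saving and $K$ the epoch. The agent was in epoch $K$ throughout $[s-h,s+h]$, and $s+h\le t$.

Since $s^{(4)}\le s+4\Delta\le s+h$, (F2) shows that $K$ lasts until $s^{(3)}$. By Lemma 4, all queries that the agent completed in this epoch by time $s$ were correct.

Since $(s-h)^{(32k+5)}\le s-h+37\Delta k\le s$, Lemma 5 shows that there were at least $32k$ such queries. These suffice to finish the level lying in $[k,2k)$. The saved bracket is thus a true bracket of level at least $k$, and Lemma 1(ii) provides $\lambda'$. Strong convexity makes $x_i(\cdot)$ Lipschitz with constant $1/\mu$, which gives the bound on $x_i(t)$.

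For the last statement, fix a sender and a starting time. In every $T$ steps, some link leaves the set of agents already reached by chains, unless that set is $\mathcal V$. The message on this link is delayed by at most $\bar\tau$, so the set grows every $T+\bar\tau$ steps. Condition (a) takes at most $\bar\tau$ steps. Hence $\Delta(t)\le(N-1)(T+\bar\tau)$. ■

*Remark 1:* If only the accuracy $2^{-k}$ in Theorem 2 is wanted, Step 4 can be switched off in each epoch once a level of at least $k$ is finished. The proof uses no later query. If $\Delta(t)\le\Delta$ for all $t$, messages then have

$$O\big(M\log(N\Delta)+Nk\,(k+\log(2+B))\big)$$

bits at all times. Here $M\ge N$ is the number of distinct links ever used, and $B=\max_i\max_{x\in X_i}|x-D_i|$.

Indeed, by Lemma 5 and (F2), the marked messages of an epoch are all sent within $4\Delta$ steps, so each counter is at most $4N\Delta$. A message holds at most $M$ pairs, at most $N+M$ nonzero counters, and at most $32Nk$ answers of level below $2k$.

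### D. Necessity of the Conditions

*Theorem 3:* The following statements hold even for $C_i(x)=x^2$ and $X_i=[0,1]$.

(i) Fix any network that violates Assumption 2. No deterministic algorithm with finite-length messages converges to $\mathbf x^*$ on it for all feasible demands. This remains true if the agents have identifiers and know the network.

(ii) Suppose that $b$ is bounded. Every deterministic anonymous algorithm fails to converge to $\mathbf x^*$ for some feasible demands on some network satisfying Assumptions 2 and 3. This remains true with unlimited memory, zero delays and the known size $N=4$.

*Proof:* (i) There is a nonempty proper set $S\subset\mathcal V$ that no link of $\mathcal G_\infty$ enters. Only finitely many messages ever enter $S$. Give one agent outside $S$ the demand $\theta\in[0,1]$, and give all others demand zero.

The outputs in $S$ are determined by the finite list of strings entering $S$. As $\theta$ varies, they therefore have only countably many possible limits. But $x_i^*=\theta/N$ takes uncountably many values.

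(ii) We use an indistinguishability argument in the manner of Angluin [15]. Suppose that some algorithm always succeeds. Place four agents, each with demand $\theta\in[0,1]$, on a fixed directed 4-cycle without delays. By symmetry, at step $t$ they all send the same string $\omega_\theta(t)$ and receive one copy of it. Their outputs tend to $\theta$.

Let $Q$ be the number of strings of length at most $\sup_t b(t)$, and choose $Q+1$ values of $\theta$. At each step, two of these values produce the same string. Hence some pair $\theta\ne\theta'$ satisfies $\omega_\theta(t)=\omega_{\theta'}(t)$ on an infinite set $I$ of steps.

Now give agents 1 and 2 demand $\theta$, and agents 3 and 4 demand $\theta'$. Use the directed 4-cycle at steps in $I$, and the two 2-cycles on $\{1,2\}$ and $\{3,4\}$ at all other steps. With zero delays, Assumptions 2 and 3 hold.

Every out-degree is one. By induction on $t$, each agent receives exactly what it received in the symmetric run with its own demand. The outputs thus tend to $(\theta,\theta,\theta',\theta')$, whereas $x_i^*=(\theta+\theta')/2$ for every $i$. ■

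## V. CASE STUDIES

The cases below are analytical. The first two show that the method of [1] does not satisfy Theorem 1, for any step size $\gamma(t)$ allowed there. Both use two agents with $C_i(x)=x^2/2$, $X_i=[0,3]$, $D_1=1$ and $D_2=2$, so that $\lambda^*=3/2$.

At a step with no arriving message, the update of [1] reduces to

$$\lambda_i(t+1)=\lambda_i(t)-\frac{\gamma(t)}{y_i(t)}\big(x_i(\lambda_i(t))-D_i\big), \tag{8}$$

where $y_i$ is the push-sum weight, $\gamma(t)\to0$ and $\sum_t\gamma(t)=\infty$.

### A. Long Outages without Delays

Let both links be present at times $t_1<t_2<\cdots$ and absent otherwise. Then $y_i\equiv1$, and (8) drives $\lambda_i$ to $D_i$ from any starting point. Choose each $t_{r+1}$ so late that $|\lambda_1-1|<1/4$ at some time between $t_r$ and $t_{r+1}$. Then $\lambda_1(t)$ does not tend to $3/2$, although Assumptions 2 and 3 hold.

### B. A Fixed Network with Long Delays

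Keep both links present, but hold each message until the next of the times $t_1<t_2<\cdots$. Between these times $y_1$ halves at every step. Since $\sum_t\gamma(t)=\infty$, each $t_{r+1}$ can be placed after a step without arrivals at which $\gamma(t)/y_1(t)\ge1$.

If $\lambda_1(t)$ tended to $3/2$, then (8) would give infinitely many jumps larger than $1/4$, which is impossible. Algorithm 1 converges in both cases by Theorem 1.

### C. A Marked Message in Transit

Consider an epoch with one agent of label 1 and two agents of label 2. Suppose that the first sends one marked copy to each of the others, and each of them sends one marked copy back.

While one returning copy is delayed, (4) requires both $2w_1=w_2$ and $w_2=w_1$. There is no positive solution, so the agents wait. After the copy arrives, the second equation becomes $w_2=2w_1$, and the agents obtain the correct weights $(1/3,2/3)$. No time-out is needed.

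## VI. CONCLUSIONS

For strictly convex Lipschitz costs, anonymous agents that know their out-degrees can solve the EDP with no bound on delays or outages. It suffices that each message arrives exactly once and that the recurring links form a strongly connected graph. Any nondecreasing bit budget that tends to infinity is enough. For deterministic anonymous algorithms with finite-length messages, neither the connectivity condition nor the growth of the budget can be dropped.

The geometric rate is proved only without a restrictive budget, and lost packets are not covered. It remains open whether messages holding a constant number of values, each of logarithmic length, can give both this rate and convergence on every network allowed here.
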